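# Bounded-Regret Posted-Price Mechanism in Microtask Crowdsourcing

Claude

*Autonomous unpublished manuscript*

## Abstract

A requester with a fixed budget posts prices to $N$ workers and observes only whether each offer is accepted. Hu and Zhang gave a mechanism for this problem that needs no price range and has $O(\log N)$ regret against the best fixed price. We give a mechanism with the same inputs whose regret is bounded in $N$, even against the optimal dynamic policy that knows the worker model. For every regular worker model and every budget, the regret is at most an absolute constant times $\min\{k^*,\sqrt{U^*}\}$, where $k^*$ is the best fixed price counted in payment units and $U^*$ is its nominal revenue. If the model is also smooth at the market-clearing price, the bound falls to the logarithm of this quantity. We prove that both rates are optimal and that regularity cannot be dropped. For arbitrary worker models, the first bound holds against the best fixed price in hindsight.

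## 1 Introduction

On a microtask platform, a requester buys many small, interchangeable pieces of work from a fixed budget. Under a posted-price mechanism, each arriving worker receives one offer and either takes it or leaves. The requester has to learn from these answers how workers respond to prices, while paying for every acceptance.

Hu and Zhang [2017] treat this problem without a prior price range by passing to a multi-armed bandit (MAB) problem. Their bandit algorithm matches a Lai–Robbins lower bound (their Theorem 3). With $N$ workers and a budget proportional to $N$, their mechanism has regret $O(\log\log N)$ or $O(\log N)$ against the best fixed price, depending on the type of that price (their Theorem 10).

This guarantee leaves room in two respects. First, a fixed price is a weak benchmark, because mixing two prices typically gains a number of tasks that is linear in $N$. Second, the bound grows with $N$ and deteriorates when the gaps of the instance are small. The Lai–Robbins bound does not rule out an improvement. It concerns a surrogate problem in which money saved in one round cannot be spent in another.

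In this paper, we work with the budget directly. Our mechanism learns a nominal price, corrects it using the remaining budget, and rounds it to the nearest available price. Let $k^*$ be the index of the best fixed price and $U^*$ its nominal revenue. We prove the following.

- For every regular worker model, the regret against the **optimal dynamic policy** is $O(\min\{k^*,\sqrt{U^*}\})$. The constant is absolute, and no gap or non-degeneracy condition is needed (Theorem 4).
- If the model is also smooth at one point, this regret is $O(\log(2+\min\{k^*,U^*\}))$ (Theorem 7).
- Both rates are optimal in the worst case. Without regularity, every mechanism can be forced to have regret $\Omega(\sqrt N)$, even when $k^*=5$ (Theorem 2).
- For every worker model, regular or not, the first bound holds against the best fixed price in hindsight (Theorem 4).

In the regime studied by Hu and Zhang, $k^*$ is a constant, so all our upper bounds are $O(1)$.

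## 2 Related Work

Budgeted posted pricing was studied by Badanidiyuru *et al.* [2012]. Singla and Krause [2013] and Hu and Zhang [2017] obtain logarithmic regret against a fixed price. Algorithms for bandits with knapsacks compete with the optimal dynamic policy, with regret $\tilde O(\sqrt N)$ on a fixed finite price set [Badanidiyuru *et al.*, 2013; Agrawal and Devanur, 2014]. Gap-dependent $O(\log N)$ bounds are known under conditions of non-degeneracy type [Flajolet and Jaillet, 2015; Li *et al.*, 2021; Sankararaman and Slivkins, 2021]. These results do not assume regularity. Feng *et al.* [2026] obtain constant regret against a prescribed attainable target. To our knowledge, no earlier result gives bounded regret against the optimal dynamic policy for a nonparametric worker model learned from accept/reject answers.

Bounded regret is known when more information is available. With a known distribution, it holds for the multisecretary problem [Arlotto and Gurvich, 2019] and for pricing [Vera *et al.*, 2021; Wang and Wang, 2022]. It also holds for finite-type resource allocation when arrival probabilities are learned from observed types [Li and Zhang, 2026]. Without budgets, Lattimore and Munos [2014] show that structure can make bandit regret bounded.

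We borrow several ideas. Our first stage is a form of stochastic approximation [Robbins and Monro, 1951]. Our second stage adapts the midpoint thresholds on the remaining budget ratio used by Arlotto and Gurvich [2019]. Bounding the optimal policy by a hindsight relaxation follows that paper and Vera *et al.* [2021]. The logarithm in the smooth case comes from summing squared errors, as in [Lai and Robbins, 1979; Bray, 2025]. Here the price grid cuts this sum off at a point independent of $N$.

## 3 Modeling of Microtask Crowdsourcing

### 3.1 Requester and Worker Models

The requester has budget $B>0$ and meets $N$ workers in turn. Write $b=B/N$. The available prices are $p_k=k\delta$ for $k=0,1,2,\dots$, where $\delta>0$ is the payment unit and offering $0$ means skipping the worker. No offer may exceed the remaining budget.

The worker model is a nondecreasing function $F:[0,\infty)\to[0,1]$ with $F(0)=0$ and $F\not\equiv0$. Worker $t$ accepts price $p$ exactly when $\xi_t\le F(p)$, where the $\xi_t$ are independent and uniform on $(0,1]$. We write $g(p)=pF(p)$, $F_k=F(p_k)$ and $g_k=g(p_k)$.

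In round $t$, the offer is $P_t$, the answer is $X_t\in\{0,1\}$, and the payment is $Y_t=P_tX_t$. Before that round, $A_t$ tasks have been bought, the remaining budget is $B_t$, and $m_t=N-t+1$ workers remain. The revenue is $A=A_{N+1}$. A *mechanism* knows $B$, $N$ and $\delta$. A *policy* may also know $F$. Both may adapt and randomize.

Some results use the following properties.

- $F$ is **regular** if $k\mapsto1/F_k$ is convex on $\{k:F_k>0\}$. For twice differentiable $F$ with $F'>0$, convexity of $1/F$ is the usual condition that the virtual cost $p+F(p)/F'(p)$ be nondecreasing [Myerson, 1981].
- $F$ is **$L$-smooth** if there are a real price $p^*$ with $g(p^*)=b$ and a number $\beta\in[0,L]$ such that, for all $p\ge0$,
$$\left|\frac{F(p)}{F(p^*)}-1-\beta\Big(\frac p{p^*}-1\Big)\right|\le L\Big(\frac p{p^*}-1\Big)^2 .$$

### 3.2 Optimal Price and Metrics

Following Hu and Zhang, let $U^*=\max_{k\ge1}\min\{NF_k,B/p_k\}$. Let $k^*$ be the largest maximizer. Let $\mathrm{OPT}$ be the supremum of the expected revenue over all policies.

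Put $X_t^k=1\{\xi_t\le F_k\}$, $Y_t^k=p_kX_t^k$ and $S_k=\sum_tX_t^k$. The value of the best fixed price in hindsight is $H=\max_{k\ge1}\min\{S_k,B/p_k\}$. Our two metrics are
$$R=\mathrm{OPT}-\mathbb EA,\qquad R_H=\mathbb E(H-A)^+ .$$

On every sample path, $H$ is at least the revenue of every fixed price. Hoeffding's inequality also gives
$$U^*-\mathbb EA\le R_H+N\exp\{-2N(F_{k^*}-b/p_{k^*})^2\}.$$
For fixed $F$, $b$ and $\delta$, the last term vanishes as $N\to\infty$ unless $g_{k^*}=b$. At such a tie, $U^*$ can overstate the expected revenue of $p_{k^*}$ by order $\sqrt N$. Our bounds on $R$ and $R_H$ cover ties as well.

Below, $c$ and $C$ denote positive absolute constants that may change from line to line. A subscript indicates what else a constant may depend on.

## 4 Direct Design of Posted-Price Mechanism

A mechanism loses tasks if it pays above some price for a long time and also pays below that price for a long time. We therefore want it to settle on two adjacent prices. When the budget almost matches the spending rate of one price, the right second price depends on future arrivals, and the choice should be postponed. Rounding to the nearest price achieves both aims.

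### 4.1 The Balance Point

Let $[x]$ be the available price nearest to $x\in\mathbb R$, with ties rounded up. Define
$$\bar x=\sup\{x>0:xF([x])\le b\},\qquad q=b/\bar x,\qquad T=Nq .$$
These quantities are used only in the analysis.

**Theorem 1.** *We have $q\le1$, $\;k^*-\frac12\le\bar x/\delta\le k^*+1$ and $T\le4U^*$. Moreover,*
$$F_k\le q\ \text{ if }p_k<\bar x+\delta/2,\qquad F_k\ge q\ \text{ if }p_k>\bar x-\delta/2.\tag{1}$$

*Proof.* The function $xF([x])$ is nondecreasing, unbounded and at most $x$. Hence $b\le\bar x<\infty$.

If $p_k<\bar x+\delta/2$, then $F_k\le F([x])\le b/x$ for $x$ slightly below $\bar x$. If $p_k>\bar x-\delta/2$, then $F_k\ge F([x])>b/x$ for $x$ slightly above $\bar x$. Taking limits gives (1).

By the choice of $k^*$,
$$NF_{k^*-1}\le U^*\le NF_{k^*},\qquad B/p_{k^*+1}<U^*\le B/p_{k^*}.$$
Thus $xF([x])>b$ for $x\ge p_{k^*+1}$, and $xF([x])\le b$ for $x<p_{k^*}-\delta/2$. This locates $\bar x$. Finally, $T/U^*\le(k^*+1)/(k^*-\frac12)\le4$. □

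### 4.2 Posted-Price Mechanism

Algorithm 1 has two stages. In the first, the nominal price is the budget per worker divided by the observed acceptance rate. In the second, the learned price is raised or lowered according to the budget left per remaining worker. The mechanism is deterministic, needs no price range, and uses $O(1)$ arithmetic operations per worker.

> **Algorithm 1: Rounded Pacing Mechanism**
>
> **Parameters:** $B$, $N$, $\delta$. Set $b=B/N$ and $n=\lfloor N/5\rfloor$.
>
> For $t=1,\dots,N$:
>
> 1. If $t\le n$, set $x_t=bt/(1+A_t)$.
> 2. If $t=n+1$, store $\hat x=bt/(1+A_t)$.
> 3. If $t>n$, set $z_t=2B_t/(bm_t)-1$ and $x_t=\hat xz_t$.
> 4. Offer $P_t=\min\{[x_t],\ \delta\lfloor B_t/\delta\rfloor\}$ and observe $X_t$.
> 5. Update $A_{t+1}=A_t+X_t$ and $B_{t+1}=B_t-P_tX_t$.

We call the second term of the minimum in step 4 the *cap*.

## 5 Theoretical Analysis

We first derive lower bounds for all mechanisms and then show that Algorithm 1 attains them on regular models.

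### 5.1 Regret Lower Bounds

**Theorem 2.** *There are absolute constants $c,K_0,L_0>0$ such that the following holds for every mechanism whenever $B=N\ge K_0$.*

*(a) If $\delta=1/K$ for an integer $K\ge K_0$, some regular model with $4K\le k^*\le5K$ and $N/5\le U^*\le N/4$ has $R\ge c\min\{k^*,\sqrt{U^*}\}$.*

*(b) For the same $\delta$, some regular $L_0$-smooth model with $k^*$ and $U^*$ in the same ranges has $R\ge c\log\min\{k^*,U^*\}$.*

*(c) If $\delta=1$, some model with $k^*=5$ has $R\ge c\sqrt N$.*

All the models we use have the form
$$1/F(p)=2a-p+\psi(p)\quad(0<p\le6),\qquad F(p)=F(6)\quad(p>6),\tag{2}$$
with $4\le a\le5$ and $0\le\psi\le7$. Thus $1/17\le F\le1/2$ at positive prices. An offer above $6$ can be replaced by $6$ without changing any answer, so we assume that no offer exceeds $6$.

Define the loss $\ell(p)=(1+g(p))/(2a)-F(p)$. Then $\ell(0)=1/(2a)$, and
$$\ell(p)=F(p)\psi(p)/(2a)\ge\psi(p)/170\qquad(0<p\le6).$$
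Since $\mathbb E\sum_tg(P_t)=N-\mathbb EB_{N+1}$, every policy satisfies
$$\mathbb EA=\frac Na-\mathbb E\Big[\sum_t\ell(P_t)+\frac{B_{N+1}}{2a}\Big].\tag{3}$$

The optimal policy also incurs losses in (3). The next theorem shows that it can avoid the mechanism's early losses without adding much to the later ones.

**Theorem 3 (Hand-over).** *In model (2), suppose that $p^\pm=a\pm\Delta$ are available prices in $[3,6]$ with $\psi(p^\pm)=0$. Suppose also that $N\Delta\ge36$ and $n_0\le N/4$. Then every mechanism satisfies*
$$R\ge\mathbb E\sum_{t\le n_0}\ell(P_t)-C\Big(1+\frac1{N\Delta^3}\Big).$$

*Proof.* Put $\gamma=2\Delta/(a+\Delta)\in[\Delta/3,1/2]$. Then $g(p^-)=1-\gamma$ and $g(p^+)\ge1+\gamma$.

We construct a policy that knows $F$. It runs a private copy of the mechanism on simulated workers, one per round. Let $P_t$ and $B_t$ refer to this copy, let $B'_t$ be the policy's own budget, and let $G_t=B'_t-B_t$.

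In the first $n_0$ rounds the policy offers $p^-$. Afterwards, it offers $p^+$ while $G_t>6$ and $p^-$ while $G_t<0$. It skips any round in which its intended offer is unaffordable. At the first $t>n_0$ with $0\le G_t\le6$, it hands over: from then on it makes the copy's offers and feeds the real answers to the copy. These offers are affordable, and the whole trajectory of the copy has the law of the mechanism.

Since $|G_{t+1}-G_t|\le6$, the gap cannot jump across $[0,6]$. Between round $n_0$ and the hand-over, the policy therefore attempts only one of its two prices.

Let $\Sigma$ be the total payment that would result from offering $p^-$ to the first $n_0$ real workers and $p^+$ to the rest, ignoring the budget. If the gap stays above $6$ to the end, then $B'_{N+1}=N-\Sigma$. Otherwise $B'_{N+1}\le B_{N+1}+6$. Let $V$ count the skips before the hand-over. The bracket in (3) for our policy is then at most
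$$\sum_{t>n_0}\ell(P_t)+\frac{B_{N+1}+6+(N-\Sigma)^++V}{2a}.$$

A sum of at most $N$ independent payments in $[0,6]$ has fourth central moment at most $CN^2$. Since $\mathbb E\Sigma\ge N+\gamma N/2$, it follows that $\mathbb E(N-\Sigma)^+\le CN^2/(\gamma N)^3$.

A skip in round $t$ requires the unconstrained payments at $p^-$ in the first $t-1$ rounds to exceed $N-6$. This is at least $(\gamma N+m_t)/2$ above their mean. Hence
$$\mathbb EV\le\sum_{m\ge1}\frac{CN^2}{(\gamma N+m)^4}\le\frac{CN^2}{(\gamma N)^3}.$$
Applying (3) to the policy and to the mechanism gives the claim. □

*Proof of Theorem 2.* We use the standard two-point method. Suppose two models of the form (2) differ by at most $h$ at every price. By the chain rule, the KL-divergence between the two laws of $P_t$ is at most $Cth^2$. When this is at most $1/2$, Pinsker's inequality gives
$$\mathbb E\,\ell(P_t)+\mathbb E'\ell'(P_t)\ge\tfrac12\min_p\{\ell(p)+\ell'(p)\},\tag{4}$$
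where primes refer to the second model.

For (a) take $\theta=1$, and for (b) take $\theta=2$. Let $\Delta\le1$ be a positive multiple of $\delta$, to be chosen below. For each available price $a\in[4,5]$, use
$$\psi(p)=\tfrac14\big((|p-a|-\Delta)^+\big)^\theta .$$
This function is convex and has slope at most $1$ on $(0,6]$. So $1/F$ is nonincreasing and convex, and the model is regular. It has $k^*=aK$ and $U^*=N/a$. For $\theta=2$ we have $\psi(p)\le(p-a)^2/4$, so the model is $L_0$-smooth with $p^*=a$, $\beta=1$ and an absolute $L_0$. Changing $a$ by $h$ changes $F$ by at most $Ch$.

Fix a sufficiently small absolute $c_1\le1/4$, and let $n_0=\lfloor(c_1/(4\Delta))^2\rfloor$. For $t\le n_0$, choose a multiple $h_t$ of $\delta$ in $[c_1/\sqrt t,\,2c_1/\sqrt t]$. Then $4\Delta\le h_t\le1/2$, and (4) applies to the models with parameters $a$ and $a+h_t$.

Every price is at distance at least $h_t/2$ from one of these parameters, so the right side of (4) is at least $ch_t^\theta$. At least half of the parameters $a$ satisfy $a+h_t\le5$. The average of $\mathbb E\ell(P_t)$ over $a$ is therefore at least $ct^{-\theta/2}$. By Theorem 3, some $a$ has
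$$R\ge c\sum_{t\le n_0}t^{-\theta/2}-C-\frac C{N\Delta^3},$$
provided that $N\Delta\ge36$ and $n_0\le N/4$.

For (a), let $\Delta$ be the least multiple of $\delta$ that is at least $C_1/\sqrt N$, with $C_1$ a large absolute constant. This gives $R\ge c/\Delta-C$. For (b), let $\Delta$ be the least multiple of $\delta$ that is at least $N^{-1/3}$. This gives $R\ge c\log(1/\Delta)-C$. For large $K_0$, all the conditions on $\Delta$ and $n_0$ hold, and both claims follow.

For (c), take $a=9/2$ and $\psi(p)=h\,1\{p\notin\Pi\}$ at the prices $1,\dots,6$, and extend $F$ as a step function. Here $h=c_1/\sqrt N$, and $\Pi$ is either $\{4,5\}$ or $\{3,6\}$. Both models are nondecreasing and have $k^*=5$. The two sets are disjoint, so the right side of (4) is at least $ch$ in every round. Theorem 3, with $n_0=\lfloor N/4\rfloor$ and $\Delta\in\{1/2,3/2\}$, gives $R\ge c\sqrt N-C$ for one of the two models. □

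### 5.2 Optimality of the Mechanism

The next theorem is our main result.

**Theorem 4.** *There is an absolute constant $C$ such that, for all $F$, $B$, $N$ and $\delta$, Algorithm 1 satisfies*
$$R_H\le C\min\{k^*,\sqrt{U^*}\}.$$
*If $F$ is regular, it also satisfies*
$$R\le C\min\{k^*,\sqrt{U^*}\}.$$

For the rest of Section 5, we choose the unit of money so that $\bar x=1$. This does not affect the mechanism. Now $b=q$, $B=T$ and $\delta\le2$. By Theorem 1, it suffices to prove bounds of order $\min\{1/\delta,\sqrt T\}$.

Put $X_t^\circ=1\{\xi_t\le q\}$. By (1), any available price with $F(p)>q$ is at least $1$. Hence every policy satisfies
$$X_t\le X_t^\circ+Y_t.\tag{5}$$
For the same reason, $H\le\sum_tX_t^\circ+T$. Thus $\mathrm{OPT}$ and $\mathbb EH$ are at most $2T$, which settles the case $T<1$. We assume $T\ge1$ from now on.

To prove Theorem 4, we single out two adjacent prices $p_J$ and $p_{J+1}$. There are two cases.

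- **Case I:** every available price is at distance at least $\delta/4$ from $1$. Define $j$ by $p_j<1<p_{j+1}$, and put $\mathcal J=\{j\}$ and $J=j$.
- **Case II:** $|p_j-1|<\delta/4$ for some $j$. Then $j\ge1$, and $F_j=q$ by (1). Put $\mathcal J=\{j-1,j\}$. Let $J=j-1$ if the first second-stage offer different from $p_j$ is below $p_j$, and let $J=j$ otherwise.

The index $J$ is random in Case II. In both cases, each $i\in\mathcal J$ satisfies
$$j\in\{i,i+1\},\quad F_i\le q\le F_{i+1},\quad p_{i+1}\ge\tfrac12,\quad|p_i-1|\le2\delta,\quad|p_{i+1}-1|\le2\delta.\tag{6}$$

Next we decompose the rounds into *blocks*. Write $\mu_t=m_tq$. For $s=2,4,8,\dots$, the blocks of *scale* $s$ are
$$\{t\le n:s/2<tq\le s\}\qquad\text{and}\qquad\{t>n:s/2<\mu_t\le s\}.$$
The blocks of scale $1$ are $\{t\le n:tq\le1\}$ and $\{t>n:\mu_t\le1\}$. Empty blocks are discarded. A block $I$ of scale $s$ has $|I|q\le s\le2T$. We call it *good* if all its offers lie in $\{p_J,p_{J+1}\}$, and *bad* otherwise.

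For a random variable $W$ and a number $w>0$, we write $W\lesssim w$ if $\|W\|_r\le C_rw$ for every $r\ge1$. Such bounds can be added and, by Hölder's inequality, multiplied.

**Theorem 5 (Two-Price Property).** *For every $F$, we have $B_{N+1}\lesssim1$. Every block $I$ of scale $s$ satisfies*
$$\max_{t\in I}|P_t-1|\lesssim\delta+s^{-1/2},\tag{7}$$
$$\sum_{t\in I}(Y_t-q)\lesssim s\delta+\sqrt s,\tag{8}$$
$$\sum_{t\in I}(X_t-q)\lesssim s\delta+\sqrt s,\tag{9}$$
$$\Pr(I\text{ is bad})\le C(s\delta^2)^{-4}.\tag{10}$$

*Proof.* For real $s\ge1$, let
$$\zeta_s=1+\max\Big|\sum_t(X_t^\circ-q)\Big|,$$
where the maximum is over intervals of rounds contained in $\{t:tq\le s\}$ or in $\{t:\mu_t\le s\}$. Doob's maximal inequality and the moment bounds for binomial variables give $\zeta_s\lesssim\sqrt s$.

Bound (9) follows from (7) and (8). Indeed, (5) and (8) give $\sum_IX_t\lesssim s$, and $|X_t-Y_t|=|P_t-1|X_t$. We prove the other bounds one stage at a time.

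*First stage.* Consider the first stage without the cap, and let $D_t=1+A_t-tq$. Then $D_1\in[0,1]$ and $D_{t+1}-D_t=X_t-q$. If $D_t>0$, then $x_t<1$, so $X_t\le X_t^\circ$ by (1). If $D_t<0$, then likewise $X_t\ge X_t^\circ$.

Suppose $D_t>1$, and let $t'<t$ be the last round with $D_{t'}\le1$. Then $D$ is positive throughout $[t',t]$, so $D_t\le1+\sum_{t'\le i<t}(X_i^\circ-q)$. The case $D_t<-1$ is symmetric. Therefore
$$|D_t|\le\zeta_s\qquad\text{whenever }t\le n+1\text{ and }(t-1)q\le s.$$

We have $|x_t-1|=|D_t|/(1+A_t)$ and $1+A_t\ge\max\{1,tq-|D_t|\}$. Separating the cases $\zeta_s\le s/4$ and $\zeta_s>s/4$ gives
$$\max_{t\in I}|x_t-1|\le4\zeta_s/s+16\zeta_s^3/s^2\lesssim s^{-1/2}.$$
Since $(n+1)q\ge T/5$, the same argument gives $\hat x-1\lesssim T^{-1/2}$.

This proves (7). It also proves (10) by Markov's inequality, because $|x_t-1|<\delta/4$ forces $[x_t]\in\{p_j,p_{j+1}\}$ in Case I and $[x_t]=p_j$ in Case II.

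Next, $|\sum_I(X_t-q)|\le2\zeta_s$ and $|Y_t-X_t|\le(\delta/2+|x_t-1|)X_t$. Hence
$$\Big|\sum_{t\in I}(Y_t-q)\Big|\le\tfrac\delta2|I|q+W_I\qquad\text{with }0\le W_I\lesssim\sqrt s,$$
which proves (8). Let $W$ be the sum of $W_I$ over the first-stage blocks, so that $W\lesssim\sqrt T$. Since $n/(N-n)\le1/4$, we get $|z_{n+1}-1|\le\delta/4+3W/T$. Thus
$$\eta:=|\hat x-1|+\big(|z_{n+1}-1|-\delta/4\big)^+\lesssim T^{-1/2}.\tag{11}$$

We now restore the cap. The uncapped stage spends at most $2T/5+W$. So the event $\mathcal C$ that the cap binds in this stage implies $W+\max_{t\le n}[x_t]>3T/5$ for the uncapped run. The left side is $\lesssim\sqrt T$, so $1_{\mathcal C}\lesssim T^{-2}$.

Outside $\mathcal C$ the two runs agree. On $\mathcal C$, the quantities in (7), (8) and (11) are at most $CT$ in absolute value. Since $s\le2T$ and $\delta\le2$, bounds (7), (8), (10) and (11) hold for the actual run.

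*Barriers in the second stage.* Let
$$e_s=\eta+2\sup\{\zeta_{s'}/s':s'=s,2s,4s,\dots\}.$$
This is nonincreasing along the scales, and $e_s\lesssim s^{-1/2}$ for $s\le2T$.

Fix a second-stage block $I$ of scale $s$, and suppose that $e:=e_s\le1/200$. In this part we consider only second-stage rounds up to the end of $I$. Since $e\ge2/s$, these rounds have $\mu_t>200$. Any two of them, $t'\le t$, satisfy
$$1+\Big|\sum_{t'\le i<t}(X_i^\circ-q)\Big|\le e\mu_{t'}.\tag{12}$$

Recall that $B_t=\mu_t(1+z_t)/2$. The cap does not bind, because $[x_t]>0$ implies $[x_t]\le2\hat xz_t\le B_t$. Since $|\hat x-1|\le e$, every $w\in[0,4]$ satisfies
$$z_t>w+5e\ \Rightarrow\ x_t>w,\qquad z_t<w-5e\ \Rightarrow\ x_t<w.\tag{13}$$

Let $p\le4$ be an available price, let $w\in[0,4]$ satisfy $|w-p|\le\delta/2$, and let $t_0$ be one of the rounds considered. We claim:

- **(U)** If $F(p)\ge q$, $\;p-\frac{1+w}2\ge8e$ and $z_{t_0}\le w+5e$, then $z_t\le w+15e$ for $t\ge t_0$.
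- **(L)** If $F(p)\le q$, $\;\frac{1+w}2-p\ge8e$ and $z_{t_0}\ge w-5e$, then $z_t\ge w-15e$ for $t\ge t_0$.

To prove (U), let $t'$ be the last round in $[t_0,t]$ with $z_{t'}\le w+5e$. We may assume $t'<t$. By (13), each round $i$ with $t'<i<t$ offers at least $p$, so $Y_i\ge pX_i^\circ$. By (12),
$$\begin{aligned}B_t&\le\mu_{t'}\frac{1+w+5e}2-p(\mu_{t'}-\mu_t)+5e\mu_{t'}\\&=p\mu_t-\mu_{t'}\Big(p-\frac{1+w+15e}2\Big)\le\mu_t\frac{1+w+15e}2 .\end{aligned}$$
The last step holds because the bracket is nonnegative and $\mu_{t'}\ge\mu_t$. This proves (U).

Put $\varepsilon=\max\{\delta/4,16e\}\le1/2$. Let $\overline p$ be the least available price that is at least $1+\varepsilon$, and let $\underline p$ be the greatest that is at most $1-\varepsilon$. Note that $\overline p\le7/2$ and $|z_{n+1}-1|\le\delta/4+e$. So (U) applies with $p=w=\overline p$ and $t_0=n+1$. It shows in particular that $z_t\le4$ and $P_t\le5$. Since $z_t\ge-1$, we also get $|x_t-z_t|\le4e$.

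To prove (L), let $t'$ be the last round in $[t_0,t]$ with $z_{t'}\ge w-5e$, and assume $t'<t$. Then $Y_{t'}\le5$, and $Y_i\le pX_i^\circ$ for $t'<i<t$. By (12),
$$\begin{aligned}B_t&\ge\mu_{t'}\frac{1+w-5e}2-p(\mu_{t'}-\mu_t)-5e\mu_{t'}\\&=p\mu_t+\mu_{t'}\Big(\frac{1+w-15e}2-p\Big)\ge\mu_t\frac{1+w-15e}2 .\end{aligned}$$
This proves (L). Applying it with $p=w=\underline p$ and $t_0=n+1$, we conclude that
$$\underline p-15e\le z_t\le\overline p+15e,\qquad\underline p-19e\le x_t\le\overline p+19e.\tag{14}$$

*Bounds (7) and (8) in the second stage.* If $e_s\le1/200$, then (14) gives, throughout $I$,
$$|P_t-1|\le C(\delta+e_s),\qquad|B_t-\mu_t|\le Cs(\delta+e_s).$$
Telescoping $B_t-\mu_t$ and bounding the last payment by $5$ gives $|\sum_I(Y_t-q)|\le Cs(\delta+e_s)+5$.

Let $\sigma$ be the least scale of a second-stage block with $e_\sigma\le1/200$, or $\sigma=4T$ if there is none. For every second-stage scale $s$ and every $r$,
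$$\Pr(\sigma>s)\le\Pr(e_s>1/200)\le C_rs^{-r}.$$
The largest such scale is at least $4T/5$, so $\sigma\lesssim1$.

The preceding bounds cover the blocks with $s\ge\sigma$. In the blocks with $s<\sigma$, and at the end, the remaining budget is at most $3\sigma$. This follows from $z_t\le4$ in the block of scale $\sigma$, or from $B=T$ if there is no such block. Hence $B_{N+1}\lesssim1$. When $s<\sigma$, the quantities in (7) and (8) are at most $C\sigma$ in absolute value, and $\sigma1\{\sigma>s\}\le\sigma^2/s\lesssim1/s$. This proves (7) and (8).

*Bound (10) in the second stage.* By Markov's inequality, it suffices to show that $I$ is good when $e=e_s\le\delta/400$. In that event $\varepsilon=\delta/4$, and (14) gives $\underline p\le P_t\le\overline p$.

In Case I, these two prices are $p_j$ and $p_{j+1}$, so $I$ is good.

In Case II, they are $p_{j-1}$ and $p_{j+1}$. Let $t_0$ be the first second-stage round with $P_{t_0}\ne p_j$. If there is none by the end of $I$, then $I$ is good.

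Suppose $P_{t_0}>p_j$, and take $p=p_j$ and $w=p_j+\delta/2$. Then $x_{t_0}\ge w$, so $z_{t_0}\ge w-5e$ by (13). Also $F_j=q$ and $(1+w)/2-p>\delta/8\ge8e$. Claim (L) gives $x_t\ge w-19e>p_j$ for $t\ge t_0$. So all offers in $I$ lie in $\{p_j,p_{j+1}\}$.

If $P_{t_0}<p_j$, claim (U) with $p=p_j$ and $w=p_j-\delta/2$ shows in the same way that they lie in $\{p_{j-1},p_j\}$. In both cases $I$ is good. □

We next bound the optimal policy. For $i\in\mathcal J$, define
$$\lambda_i=\frac{F_{i+1}-F_i}{g_{i+1}-g_i},\qquad\alpha_i=F_i(1-\lambda_ip_i)=F_{i+1}(1-\lambda_ip_{i+1}).$$
The denominator is at least $\delta F_{i+1}\ge\delta q$, and $0\le\lambda_i\le1/p_{i+1}\le2$. By (6), $q(1-\lambda_ip_{i+1})\le\alpha_i\le q(1-\lambda_ip_i)$. Therefore
$$|\alpha_i+\lambda_iq-q|\le4q\delta.\tag{15}$$

**Theorem 6.** *Let $Z=B-p_jS_j$. If $F$ is regular, then*
$$\mathrm{OPT}\le\mathbb E\Big[S_j+\min_{i\in\mathcal J}\lambda_iZ\Big].$$

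*Proof.* We first show that $F_k(1-\lambda_ip_k)\le\alpha_i$ for all $k\ge0$ and $i\in\mathcal J$. This is clear when $F_k=0$. If $F_i=0$, then $\lambda_i=1/p_{i+1}$ and $\alpha_i=0$, and the inequality is again clear. If $F_i>0$, then $\alpha_i>0$, and the affine function $(1-\lambda_ip)/\alpha_i$ agrees with $1/F$ at $p_i$ and $p_{i+1}$. By convexity, it is at most $1/F_k$ at every $p_k$ with $F_k>0$, as required.

Let $\varphi(z)=\min_{i\in\mathcal J}\lambda_iz$. Since $\alpha_i=F_j-\lambda_ig_j$, we have shown that $F_k-F_j\le\varphi(g_k-g_j)$. The function $\varphi$ is nondecreasing, superadditive, and linear on each half-line.

Consider any policy. The difference $Y_t-Y_t^j$ is nonnegative when $P_t\ge p_j$ and nonpositive when $P_t\le p_j$. Given the past and $P_t$, the expectation of $\varphi(Y_t-Y_t^j)$ is therefore exactly $\varphi(g(P_t)-g_j)$. It follows that
$$\mathbb EA-\mathbb ES_j\le\mathbb E\sum_t\varphi(Y_t-Y_t^j)\le\mathbb E\,\varphi\Big(\sum_t(Y_t-Y_t^j)\Big)\le\mathbb E\,\varphi(Z).\qquad\square$$

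Theorems 5 and 6 now yield the main result.

*Proof of Theorem 4.* Suppose that to each block $I$ we attach a random variable $\Lambda_I$ that vanishes when $I$ is good. By (10) and the Cauchy–Schwarz inequality,
$$\mathbb E|\Lambda_I|\le C\|\Lambda_I\|_2\min\{1,(s\delta^2)^{-2}\}.\tag{16}$$
Suppose also that $\|\Lambda_I\|_2\le C(s\delta+\sqrt s)$. Then (16) is at most $C\sqrt s$ for $s\le\delta^{-2}$, and at most $C/(s\delta^3)$ for $s>\delta^{-2}$. There are at most two blocks of each dyadic scale $s\le2T$, so
$$\sum_I\mathbb E|\Lambda_I|\le C\min\{1/\delta,\sqrt T\}.\tag{17}$$

*The fixed price in hindsight.* By monotonicity, $H\le\max\{S_J,B/p_{J+1}\}$. Moreover,
$$S_J-A=\sum_t(X_t^J-X_t),\qquad\frac B{p_{J+1}}-A=\frac{B_{N+1}}{p_{J+1}}+\sum_tX_t\Big(\frac{P_t}{p_{J+1}}-1\Big).$$
A good block contributes at most $0$ to each sum. Since $F_J\le q$, the contribution of any block to the first sum is at most $\sum_I(X_t^\circ-X_t)$, which is $\lesssim s\delta+\sqrt s$ by (9). Its contribution to the second sum is $\lesssim s\delta+\sqrt s$ by (6), (7) and (9). Applying (17) to the positive parts of these contributions, and using $\mathbb EB_{N+1}\le C$, proves the bound on $R_H$.

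*The optimal dynamic policy.* For $i\in\mathcal J$, put
$$d_t^i=(X_t^j-\lambda_iY_t^j)-(X_t-\lambda_iY_t).$$
The minimum in Theorem 6 is at most $\lambda_JZ$ on every sample path. Hence
$$R\le\mathbb E[S_j+\lambda_JZ-A]=\mathbb E[\lambda_JB_{N+1}]+\mathbb E\sum_td_t^J .\tag{18}$$
The first term is at most $C$.

Define $\nu_t=d_t^i$ if $P_t\in\{p_i,p_{i+1}\}$ for some $i\in\mathcal J$, and $\nu_t=0$ otherwise. This is unambiguous, since two indices qualify only when $P_t=p_j$, and then $d_t^i=0$ for both. The two formulas for $\alpha_i$ show that $\nu_t$ has conditional mean zero given the past. Also $\nu_t^2\le X_t^j+X_t$. Since $F_j\le q$, (9) gives $\|\sum_I\nu_t\|_2\le C\sqrt s$.

Let $\Lambda_I=\sum_I(d_t^J-\nu_t)$. It has the same expectation as $\sum_Id_t^J$, and it vanishes when $I$ is good. For each fixed $i\in\mathcal J$,
$$\sum_Id_t^i=(1-\lambda_ip_j)\sum_I(X_t^j-F_j)+|I|(\alpha_i+\lambda_iq-q)-\sum_I(X_t-q)+\lambda_i\sum_I(Y_t-q).$$
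By $F_j\le q$, (15), (9) and (8), this has $L^2$ norm at most $C(s\delta+\sqrt s)$. Since $J$ takes at most two values, the same bound holds for $\Lambda_I$. Now (17) and (18) prove the bound on $R$. □

### 5.3 The Regret under Smooth Worker Models

When the payment unit is small, $k^*$ is large. For smooth models, the same mechanism pays only its logarithm.

**Theorem 7.** *If $F$ is regular and $L$-smooth, then Algorithm 1 satisfies*
$$R\le C_L\log\big(2+\min\{k^*,U^*\}\big).$$

*Proof.* If $T<1$ or $\delta>1/2$, Section 5.2 already gives an absolute bound. So assume $T\ge1$ and $\delta\le1/2$.

By (1), $p^*>1+\delta/2$ would give $g(p^*)>q$, and $p^*<1-\delta/2$ would give $g(p^*)<q$. Hence $|p^*-1|\le\delta/2$ and $F(p^*)=q/p^*\le2q$.

Put $\rho(p)=|p-1|+\delta$ and $\lambda^*=\beta/((1+\beta)p^*)$. In the expansion of $F(p)-\lambda^*g(p)$ at $p^*$, the linear terms cancel. Since $|p-p^*|\le\rho(p)$ and $\rho(p_j)\le3\delta$, smoothness gives, with $\rho=\rho(p)$,
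$$|F(p)-F_j-\lambda^*(g(p)-g_j)|\le C_Lq(\rho^2+\rho^3),\qquad|g(p)-g_j|\le C_Lq(\rho+\rho^3).\tag{19}$$

Apply the first inequality at $p_i$ and $p_{i+1}$, and recall that $g_{i+1}-g_i\ge\delta q$. This gives $|\lambda_i-\lambda^*|\le C_L\delta$ for $i\in\mathcal J$. The conditional mean of $d_t^i$ given the past is $\bar d^i(P_t)$, where
$$\bar d^i(p)=F_j-F(p)+\lambda_i(g(p)-g_j).$$
By (19), $|\bar d^i(p)|\le C_Lq(\rho^2+\rho^3)$.

Let $i(t)=j$ if $P_t\ge p_j$, and let $i(t)=\min\mathcal J$ otherwise. This index is determined before worker $t$ answers. Therefore
$$\Lambda_I=\sum_{t\in I}\Big(d_t^J-d_t^{i(t)}+\bar d^{\,i(t)}(P_t)\Big)$$
has the same expectation as $\sum_Id_t^J$. It vanishes when $I$ is good: in each round, either $P_t=p_j$ and all three terms are zero, or $i(t)=J$ and $\bar d^J(P_t)=0$.

By (7), $\max_I\rho(P_t)\lesssim\delta+s^{-1/2}$. So the sum of the $\bar d$ terms has $L^2$ norm at most $C_Ls(\delta+s^{-1/2})^2$.

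For the other terms, $|d_t^J-d_t^{i(t)}|\le C_L\delta|Y_t-Y_t^j|$. The conditional mean of $|Y_t-Y_t^j|$ is $|g(P_t)-g_j|$. By (19) and (7), the sum of these means over $I$ has $L^2$ norm at most $C_L(s\delta+\sqrt s)$. The remaining martingale has variance at most $\mathbb E\sum_I\big(Y_t^2+(Y_t^j)^2\big)\le Cs$, by (7) and (8).

Altogether, $\|\Lambda_I\|_2\le C_L(1+s\delta^2)$. By (16), each block with $s\le\delta^{-2}$ contributes at most $C_L$, and the larger blocks contribute at most $C_L$ in total. Hence (18) gives
$$R\le C_L\big(1+\log\min\{T,\delta^{-2}\}\big),$$
and Theorem 1 completes the proof. □

## 6 Application to Common Worker Models

Every log-concave $F$ is regular, because $1/F$ is then log-convex. This includes uniform private costs and the logistic discrete choice model. Mixtures of such models need not be regular, but the bound on $R_H$ still applies to them.

Smoothness is automatic at almost every budget. Suppose that $F$ is continuous on $(0,\infty)$ and $1/F$ is convex where it is finite. A convex function is locally Lipschitz and has a second-order expansion almost everywhere. So $g$ maps the exceptional prices to a null set. For almost every $b$, the model is therefore $L$-smooth with $L$ depending only on $F$ and $b$. Theorem 7 then gives
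$$\sup_NR=O(\log(1/\delta))\qquad\text{as }\delta\to0 .$$

For a concrete comparison, take the first experimental setting of Hu and Zhang, with costs uniform on $[5,200]$, $b=40$ and $\delta=1$. Here $k^*=91$, and the coefficient of $\log N$ displayed in their Theorem 10 is about $188$. Mixing the prices $90$ and $91$ gains about $7\cdot10^{-4}N$ tasks over their benchmark as $N\to\infty$. Algorithm 1 captures this gain up to an additive constant. This comparison is analytical: we have not optimized our constants and report no experiments.

## 7 Conclusion and Future Work

We have given a posted-price mechanism that needs no price range and, on every regular worker model, stays within $O(k^*)$ tasks of the optimal dynamic policy for any number of workers. Smoothness reduces this bound to the order of $\log k^*$, and both orders are optimal. On arbitrary models, the mechanism stays within $O(k^*)$ tasks of the best fixed price in hindsight. Two questions remain. The first is to find the best leading constants. The second is whether bounded regret is possible when several task types, each with its own price, share one budget.
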